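# Classification of replete assume-guarantee fibrations via unwired machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume-guarantee reasoning verifies a coupled system from certificates for its components and its wiring. Capucci and Myers express it as a fibration over the module of generalized Moore machines, and prove that every fibration of tangencies yields one. Their calculus of Lyapunov functions falls outside that theorem. We classify all fibrations over this module that are *replete*, meaning that certificates can be transported along isomorphisms of contracts. Restriction to identity lenses and to machines that expose their state is a biequivalence, also in the symmetric monoidal setting. Both constructions of Capucci and Myers are instances. We also prove the converse of their theorem for strict morphisms of tangencies.

As an application, we construct a calculus that is sound and complete for global input-to-state stability of finite networks of locally Lipschitz ODEs. It uses at most $n$ storage functions for a component of dimension $n$. We show that $n$ can be necessary, already for two linear systems joined by scalar wires.

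## 1 Introduction

Verifying a network as a single system means working in the product of the state spaces of its components. Assume-guarantee reasoning instead gives each component a *contract*, and checks separately that the contracts fit together along the wires. Capucci and Myers [3] organize this method around two rules. The first couples machines along a lens $w$:

$$\frac{M_1\vDash c_1\quad\cdots\quad M_N\vDash c_N\qquad w\vDash c_1\parallel\cdots\parallel c_N\leftrightarrows c}{w\circ(M_1\parallel\cdots\parallel M_N)\vDash c}\tag{COMP}$$

The second pulls a certificate back along a map of machines with interface component $f$:

$$\frac{M\to M'\qquad M'\vDash c}{M\vDash f^*c}\tag{SUBST}$$

Machines form a symmetric monoidal module over a double category of lenses, and both rules hold in any symmetric monoidal fibration over that module.

The main theorem of [3], Theorem 3.4 there, produces such a fibration from a fibration of tangencies. It does not say whether its hypothesis is necessary, or which other fibrations exist. The second question is a practical one: the Lyapunov calculus of [3] is not covered by the theorem and requires a separate construction. We answer the first question, and we answer the second for replete fibrations.

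Our starting point is that a lens is a span $I\xleftarrow{\ell}K\xrightarrow{r}J$. A certificate for it, from a contract $c$ to a contract $d$, turns out to be a certificate for the *identity* lens on $K$, from $\ell^*c$ to $r^*d$. Similarly, a machine is certified through the machine with the same dynamics that exposes its whole state. We call identity lenses and state-exposing machines *unwired*. Our results are the following.

1. **Classification** (Theorem 3.1). Every replete fibration over the unwired part extends to a replete fibration over all lenses and machines. The extension is unique up to equivalence, and maps, transformations and symmetric monoidal structures extend as well.
2. **Converse** (Theorem 3.3). A strict morphism of tangencies induces a fibration of modules if and only if it is a fibration of tangencies.
3. **Lyapunov functions** (Section 4). The classification yields the calculus of [3], and also a calculus that is complete for global input-to-state stability of locally Lipschitz networks. The number of storage functions it needs per component is optimal in the worst case.

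**Related work.** We use the systems theory of Libkind and Myers [13] and the double fibrations of Cruttwell, Lambert, Pronk and Szyld [4], whose representation theorem describes a fibration by data over every loose arrow of the base. The closest antecedent of Theorem 3.1 is the universal property of spans due to Dawson, Paré and Pronk [6]. We take from them the idea of treating a span as a conjoint followed by a companion. For discrete fibrations and unrestricted spans, the part of our theorem about lenses is essentially that universal property, read through Lambert's correspondence [12]. Our theorem allows categories of certificates, restricted legs and monoidal structure, and includes the module of machines.

Vector Lyapunov functions go back to Bellman [2], and nonlinear combinations of storage functions are central to small-gain theory [5]. For linear networks, completeness of dissipativity methods relative to additive quadratic Lyapunov functions is studied in [11, 15]. Certificates are viewed as maps to a simpler system in [1] and [13, §1.5]. Our lower bound uses the Borsuk–Ulam theorem in a way familiar from approximation theory [7].

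## 2 Certified lenses as refinements

### 2.1 A review of generalized Moore machines as spans

A *tangency* is a fibration $\pi:\mathbf E\to\mathbf B$ with a section $T$ [3, 13]. Call an arrow of $\mathbf E$ *vertical* if $\pi$ inverts it. A lens is a span in $\mathbf E$ with vertical left leg and cartesian right leg. For example, the lens $(w^\sharp,w):(O_1,A_1)\leftrightarrows(O_2,A_2)$ between simple interfaces has apex $(O_1,A_2)$ and legs

$$\ell(o,a)=(o,w^\sharp(o,a)),\qquad r(o,a)=(w(o),a).$$

We work with a slightly more general notion, based on the adequate triples of [9].

**Definition 2.1.** A *generalized tangency* $\mathcal T$ consists of a functor $T:\mathbf S\to\mathbf E$ and two subcategories $\mathcal L,\mathcal R$ of $\mathbf E$ containing all isomorphisms. Each cospan $K\xrightarrow{r}J\xleftarrow{\ell}K'$ with $r\in\mathcal R$ and $\ell\in\mathcal L$ has a chosen pullback, whose projection to $K$ is in $\mathcal L$ and whose projection to $K'$ is in $\mathcal R$. Pullbacks along identities are chosen to be trivial.

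A morphism consists of functors on $\mathbf S$ and on $\mathbf E$, both written $F$, and a natural transformation $FT\to T'F$ with components in $\mathcal L'$. The functor on $\mathbf E$ must preserve the two classes, and preserve the above pullbacks up to isomorphism. A 2-cell is a compatible pair of natural transformations.

An ordinary tangency is the case where $\mathbf S=\mathbf B$, $\mathcal L$ is the vertical arrows and $\mathcal R$ is the cartesian arrows.

The double category $\mathbb L\mathbf{ens}(\mathcal T)$ has tight category $\mathbf E$. Its loose arrows, called *lenses*, are the spans $I\xleftarrow{\ell}K\xrightarrow{r}J$ with $\ell\in\mathcal L$ and $r\in\mathcal R$. Its cells are maps of spans. A *machine* is an object $S\in\mathbf S$ with a lens

$$TS\xleftarrow{u}K\xrightarrow{v}J .$$

A map of machines is a triple $(\sigma,k,g)$ such that $(T\sigma,k,g)$ is a map of spans. Lenses act on machines by pullback. This gives the loose right module $\mathbb M\mathbf{oore}(\mathcal T)$, 2-functorially in $\mathcal T$.

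In general, a *module* is a pseudo double category together with a category of systems on which its loose arrows act. As in [13], we regard a system as a loose arrow out of a formal object $\bullet$. We write $\mathbb D_0$ for the tight category of a module $\mathbb D$, and $\mathbb D_1$ for the category of all loose arrows and cells, systems included. The structure functors are $s,t,U,\odot$, with $\odot$ in diagrammatic order. The *sides* of a cell are its images under $s$ and $t$, and a cell is *globular* if its sides are identities.

Maps of modules are pseudo double functors preserving systems, and their 2-cells are tight transformations. Products are taken separately on the double categories and on the categories of systems.

### 2.2 Certified machines without wiring

**Definition 2.2.** A strict map of modules $P:\mathbb D\to\mathbb X$ is a *fibration* if $P_0$ and $P_1$ are Grothendieck fibrations and $s,t,U,\odot$ preserve cartesian arrows.

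It is *replete* if, given a loose arrow $m:x\nrightarrow y$ and isomorphisms $x'\to x$ and $y'\to y$ over identities, there is an invertible cell $m'\to m$ over an identity with these sides.

Repleteness is a relative form of the invariance condition of Grandis and Paré [8]. It is automatic when the fibres of $P_0$ are posets. It says exactly that the sides of a cartesian lift of a cell can be prescribed, among cartesian lifts of the sides. In particular, a replete fibration has cleavages preserved by $s$ and $t$, as required in [4, Definition 2.23].

We call the objects of $\mathbb D$ *contracts* and its loose arrows *certificates*.

**Definition 2.3.** Let $\mathbb X=\mathbb M\mathbf{oore}(\mathcal T)$. The *unwired* submodule $\mathbb X^\circ$ has all the objects and tight arrows of $\mathbb X$. Its loose arrows are the identity lenses and the machines with $v=\mathrm{id}$, and it has all cells between these. For a fibration $P:\mathbb D\to\mathbb X$, put $\mathbb D^\circ=P^{-1}(\mathbb X^\circ)$.

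A fibration over $\mathbb X^\circ$ provides the following data.

- For each interface $I$, a double category $\mathbb A(I)$ of contracts. We call its loose arrows *refinements*.
- For each unwired machine $u:K\to TS$, a right $\mathbb A(K)$-module $\mathbb M(u)$ of certificates.
- Reindexing along maps of interfaces and maps of unwired machines, compatible with composition.

Every lens or machine $w$ has an associated unwired arrow $w^\circ$. For a lens with apex $K$ it is $U_K$, and for a machine $(S,u,v)$ it is $(S,u,\mathrm{id})$. There is a cell

$$\varepsilon_w:w^\circ\to w$$

which is the identity on the apex and on the state space. Its sides are $(\ell,r)$ for a lens and $(\mathrm{id}_\bullet,v)$ for a machine.

**Example 2.4.** For Boolean assumptions $\alpha$ and guarantees $\gamma$, let there be a refinement $(\alpha,\gamma)\nrightarrow(\alpha',\gamma')$ when $\gamma\Rightarrow\gamma'$ and $\gamma\wedge\alpha'\Rightarrow\alpha$. A refinement $\ell^*(\alpha_1,\gamma_1)\nrightarrow r^*(\alpha_2,\gamma_2)$ on the apex of $(w^\sharp,w)$ then says

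$$\gamma_1(o)\Rightarrow\gamma_2(w(o)),\qquad \gamma_1(o)\wedge\alpha_2(w(o),a)\Rightarrow\alpha_1(o,w^\sharp(o,a)).$$

This is the definition of a certified lens in [3, (2.8)].

## 3 Certified Moore machines from unwired fibrations

We now show that every replete fibration behaves like Example 2.4. The proofs are in Appendices A and B.

Let $\mathcal Rep$ be the 2-category whose objects are a generalized tangency $\mathcal T$ together with a replete fibration over $\mathbb M\mathbf{oore}(\mathcal T)$. A 1-cell is a morphism $F$ of generalized tangencies together with a map of modules that lies strictly over $\mathbb M\mathbf{oore}(F)$ and preserves cartesian tight arrows and cells. A 2-cell is a 2-cell of generalized tangencies with a tight transformation over it. Define $\mathcal Rep^\circ$ in the same way using the unwired modules.

A symmetric monoidal tangency or fibration is a symmetric pseudomonoid in the corresponding 2-category.

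**Theorem 3.1 (Classification).** *Restriction $\mathcal Rep\to\mathcal Rep^\circ$ has the following properties.*

1. *Every replete fibration over $\mathbb M\mathbf{oore}(\mathcal T)^\circ$ is the restriction of a replete fibration over $\mathbb M\mathbf{oore}(\mathcal T)$.*
2. *For $\mathbb D,\mathbb D'\in\mathcal Rep$, every 1-cell $\mathbb D^\circ\to\mathbb D'^\circ$ is the restriction of a 1-cell $\mathbb D\to\mathbb D'$.*
3. *Restriction is bijective on the 2-cells between any two parallel 1-cells.*

*Hence restriction is a biequivalence, both for varying and for fixed $\mathcal T$. The same statements hold for symmetric monoidal replete fibrations over symmetric monoidal $\mathcal T$.*

The extension can be described explicitly.

**Corollary 3.2.** *Let $\mathbb D$ be a replete fibration over $\mathbb M\mathbf{oore}(\mathcal T)$, with unwired data $\mathbb A,\mathbb M$. There are equivalences*

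$$\{\text{certificates }c\nrightarrow d\text{ over }(\ell,r)\}\simeq\mathbb A(K)(\ell^*c,r^*d),$$

$$\{\text{certificates of }d\text{ over }(S,u,v)\}\simeq\mathbb M(u)(v^*d),$$

*where the morphisms on both sides are globular cells over identities. Certificates are composed by reindexing to the apex of the composite and composing there. In the monoidal case, their parallel product is the unwired one.*

Next we determine exactly when the construction of [3] gives a fibration. Let $p=(p_{\mathbf E},p_{\mathbf B})$ be a *strict morphism* from an ordinary tangency $(q:\mathbf{PE}\to\mathbf{PB},\ \triangleright)$ to an ordinary tangency $(\pi,T)$. This means that

$$\pi p_{\mathbf E}=p_{\mathbf B}q,\qquad p_{\mathbf E}\triangleright=Tp_{\mathbf B},$$

and that $p_{\mathbf E}$ sends $q$-cartesian arrows to $\pi$-cartesian arrows and preserves the chosen pullbacks. Consider two conditions.

- **(F1)** The functors $p_{\mathbf E}$ and $p_{\mathbf B}$ are fibrations, and $q$ sends $p_{\mathbf E}$-cartesian arrows to $p_{\mathbf B}$-cartesian arrows.
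- **(F2)** The section $\triangleright$ sends $p_{\mathbf B}$-cartesian arrows to $p_{\mathbf E}$-cartesian arrows.

Apart from choices of cleavage, together they say that $p$ is a *fibration of tangencies*; see Lemma 3.5 of [3] and its proof.

**Theorem 3.3 (Converse).** *For a strict morphism $p$ of ordinary tangencies:*

1. *$\mathbb L\mathbf{ens}(p)$ is a fibration if and only if (F1) holds;*
2. *$\mathbb M\mathbf{oore}(p)$ is a fibration if and only if (F1) and (F2) hold.*

*These fibrations are always replete.*

The "if" directions are Theorem 3.4 of [3]. The "only if" directions are new.

**Remark 3.4.** In the lens double category of an ordinary tangency, every globular cell is invertible, since its apex map is both vertical and cartesian. So a fibration with a non-invertible globular cell between certified lenses is not equivalent to any $\mathbb M\mathbf{oore}(p)$. Example 4.2 is such a fibration.

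## 4 Certifying the stability of networks of open ODEs

### 4.1 A review of ISS

Let $\mathcal K_\infty$ be the set of increasing homeomorphisms of $[0,\infty)$. A map $V$ between Euclidean spaces is *coercive on* a set $Y$ if $|V(x)|\ge\rho(|x|)$ for all $x\in Y$, for some $\rho\in\mathcal K_\infty$. It is *coercive* if it is coercive on its whole domain. Composites and products of coercive maps are coercive. Any continuous $V$ with $V(0)=0$ satisfies $|V(x)|\le\eta(|x|)$ for some $\eta\in\mathcal K_\infty$.

Let $\dot x=u(x,a)$ be an ODE on Euclidean spaces, with $u$ locally Lipschitz and $u(0,0)=0$. It is (globally) *input-to-state stable*, or *ISS*, if there are $\kappa_1,\kappa_2,\kappa_3\in\mathcal K_\infty$ such that all trajectories satisfy

$$|x(t)|\le\kappa_1\big(\kappa_2(|x(0)|)e^{-t}\big)+\kappa_3(\|a\|_\infty).$$

**Theorem 4.1** (Sontag and Wang [18]; see [17, Theorem 3.4]). *The ODE is ISS if and only if there are a smooth coercive $W\geq0$ with $W(0)=0$ and $\kappa,\alpha\in\mathcal K_\infty$ such that*

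$$\mathrm dW_x\,u(x,a)\le-\kappa(W(x))+\alpha(|a|)\quad\text{for all }x,a.\tag{4.1}$$

Such a $W$ is called an *ISS Lyapunov function*.

### 4.2 Certified open ODEs

Let $\mathbf E$ have as objects the pairs $I=(O,A)$ of Euclidean spaces, and write $|I|=O\times A$. Its maps are $(o,a)\mapsto(f(o),f_\sharp(o,a))$, with $f$ and $f_\sharp$ locally Lipschitz and preserving the origin. Let $\mathcal L$ and $\mathcal R$ be the vertical and cartesian arrows for the fibration $(O,A)\mapsto O$.

Let $\mathbf S$ consist of Euclidean spaces and smooth coercive maps preserving the origin, and let $T$ be the tangent bundle. This is a generalized tangency, symmetric monoidal under products. Up to an isomorphism of its apex, a machine is an ODE $\dot x=u(x,a)$ with an output $v(x)$.

**Example 4.2 (Additive certificates with slack).** A contract on $I$ is a pair of continuous functions $\gamma:O\to[0,\infty)$ and $\alpha:|I|\to\mathbb R$. There is a tight arrow $(\alpha,\gamma)\to(\alpha',\gamma')$ when $\gamma\ge\gamma'$ everywhere and $\alpha\ge\alpha'$ wherever $\gamma=\gamma'$.

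A refinement $(\alpha,\gamma)\nrightarrow(\alpha',\gamma')$ is a *slack* $\kappa\in\mathcal K_\infty\cup\{0\}$ such that

$$\gamma\ge\gamma',\qquad\alpha'+\kappa\circ\gamma\ge\alpha .$$

A certificate for an unwired machine is a smooth $\varphi\ge0$ on its states, together with a slack $\kappa$, such that

$$\varphi\ge\gamma,\qquad\alpha+\kappa\circ\varphi\ge\mathrm d\varphi\cdot u+\varphi .$$

There is a unique cell with given sides when $\kappa\ge\kappa'$ and, for machines, $\varphi\geq\varphi'$.

Reindexing is precomposition. Composition adds slacks, and the parallel product adds all the data. Both operations respect the inequalities, since slacks are increasing and $\gamma,\varphi\geq0$. The fibres are posets, so we have a symmetric monoidal replete fibration over the unwired module.

By Corollary 3.2, its extension certifies a lens exactly when

$$\gamma_1(o)\ge\gamma_2(w(o)),\qquad\alpha_2(w(o),a)+\kappa(\gamma_1(o))\ge\alpha_1(o,w^\sharp(o,a)).$$

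This is the calculus of [3, §4.2], apart from the regularity and definiteness conventions. The cell from a nonzero slack to the zero slack is globular and not invertible. By Remark 3.4, Theorem 3.1 therefore covers strictly more fibrations than Theorem 3.4 of [3].

In Example 4.2 the storage function of a network is always the sum of those of its components. We now allow refinements to act on storage functions.

**Construction 4.3 (Vector certificates).** A contract on $I$ is a Euclidean space $Z$ together with a subset $C\subseteq TZ\times|I|$. Its *dimension* is $\dim Z$, and its *support* is the projection of $C$ to $Z$. A tight arrow over $f:I\to I'$ is a linear isometric isomorphism $g:Z\to Z'$ with $(Tg\times f)(C)\subseteq C'$.

- A refinement $(Z,C)\nrightarrow(Z',C')$ is a smooth map $\Phi:Z\to Z'$ that preserves the origin, is coercive on the support of $C$, and satisfies $(T\Phi\times1)(C)\subseteq C'$.
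- A certificate of $(Z,C)$ for $u:K\to TX$ is a map $V:X\to Z$ in $\mathbf S$ such that $(TV(u(e)),e)\in C$ for all $e\in|K|$.

Cells are the commuting squares $g_2\Phi=\Phi'g_1$ and $gV=V'\sigma$. Composition and the action are composition of functions. They preserve coercivity because $V$ takes values in the support of $C$, and $\Phi$ maps supports to supports.

Cartesian lifts replace $C$ by its preimage, leave $\Phi$ unchanged, and replace $V$ by $V\sigma$. A cell is cartesian exactly when its sides are, so composition preserves cartesian cells. Composing $\Phi$ and $V$ with isometries gives repleteness. Products of spaces, subsets and maps give a symmetric monoidal structure.

Theorem 3.1 extends this to a symmetric monoidal fibration over all machines. By Corollary 3.2, $V$ certifies a machine when

$$\big(V(x),\ \mathrm dV_x\,u(x,a),\ v(x),\ a\big)\in C\quad\text{for all }x,a.$$

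A map $\Phi$ certifies a lens when

$$(z,\dot z,o,w^\sharp(o,a))\in C_1\ \Longrightarrow\ \big(\Phi(z),\mathrm d\Phi_z\dot z,w(o),a\big)\in C_2\tag{4.2}$$

and $\Phi$ is coercive on the points $z$ occurring in the premise. Rule COMP produces the certificate $\Phi\circ(V_1\times\cdots\times V_N)$.

### 4.3 Lyapunov functions of networks

For $\kappa,\alpha\in\mathcal K_\infty$, the *ISS contract* is the one-dimensional contract

$$C_{\kappa,\alpha}=\{(z,\dot z,o,a): z\ge0,\ \dot z\le-\kappa(z)+\alpha(|a|)\}.$$

Its certificates are exactly the functions $W$ of (4.1). So a machine is ISS if and only if it satisfies some ISS contract.

**Theorem 4.4 (Completeness).** *Let $M=w\circ(M_1\parallel\cdots\parallel M_N)$, where $M_i$ has state space $X_i$, and let $W$ be an ISS Lyapunov function for $M$. Then $W$ is obtained by COMP from contracts of dimensions $k_1,\dots,k_N$ if and only if*

$$W(x)=\Phi\big(V_1(x_1),\dots,V_N(x_N)\big)$$

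*for some smooth maps $V_i:X_i\to\mathbb R^{k_i}$ and $\Phi$. In particular, $M$ is ISS if and only if an ISS contract for it follows by COMP from contracts of dimensions $\dim X_i$.*

*Proof.* Necessity is the form of COMP just described.

For sufficiency, translate so that $V_i(0)=0$, and put $V=V_1\times\cdots\times V_N$. Choose $\rho,\eta,\eta'\in\mathcal K_\infty$ with $W(x)\ge\rho(|x|)$, $|\Phi(z)|\le\eta(|z|)$ and $|V(x)|\le\eta'(|x|)$. Then

$$|V(x)|\ge\eta^{-1}\rho(|x|),\qquad \Phi(V(x))\ge\rho\,\eta'^{-1}(|V(x)|).$$

So each $V_i$ is coercive, and $\Phi$ is coercive on the image of $V$.

Give $M_i=(X_i,u_i,v_i)$ the contract

$$C_i=\{(V_i(x),\ \mathrm dV_i\,u_i(x,a),\ v_i(x),\ a): x,a\},$$

which $V_i$ certifies. Suppose that $(z,\dot z,o,w^\sharp(o,a))$ lies in the product of the $C_i$. Then there is a state $x$ of $M$ with $z=V(x)$ and $\dot z=\mathrm dV_x\,u(x,a)$, where $u$ is the dynamics of $M$. Hence $\Phi(z)=W(x)$ and $\mathrm d\Phi_z\dot z=\mathrm dW_x\,u(x,a)$. Thus (4.1) gives (4.2) with conclusion $C_{\kappa,\alpha}$.

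For the last assertion, apply Theorem 4.1 and take $V_i=\mathrm{id}$. ∎

The last step allows a contract to mention the entire state of its component. In the worst case this cannot be avoided, however few wires there are.

**Theorem 4.5 (Optimality).** *For every $n\ge1$ there are two linear machines, each with $n$ states, one scalar input and one scalar output, whose feedback loop is exponentially stable and has the following property. Suppose that*

$$W(x,y)=\Phi(V_1(x),V_2(y))$$

*strictly decreases along all nonzero trajectories, where $V_i:\mathbb R^n\to\mathbb R^{k_i}$ is continuous and $\Phi$ is arbitrary. Then $k_1\geq n$ and $k_2\ge n$. Moreover, no sum $W_1(x)+W_2(y)$ strictly decreases along all nonzero trajectories.*

*Proof.* Regard $\mathbb R^{2n}$ as the space of functions on $\{-1,\dots,-2n\}$. Let $\Lambda$ be multiplication by the variable $\lambda$. Let $Y\cong\mathbb R^n$ be the subspace of polynomials of degree less than $n$.

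We first check that $Y\oplus e^\Lambda Y=\mathbb R^{2n}$. Suppose $f,g\in Y$ and $f(\lambda)+e^\lambda g(\lambda)$ vanishes at the $2n$ points. By Rolle's theorem its $n$th derivative $e^\lambda(1+\partial)^ng$ has at least $n$ zeros. Hence $(1+\partial)^ng=0$, so $g=0$ and then $f=0$.

It follows that

$$\iota:Y\oplus Y\to\mathbb R^{2n},\qquad\iota(x,y)=(1-e^\Lambda)x+(1+e^\Lambda)y$$

is an isomorphism. The linear system with matrix $F=\iota^{-1}\Lambda\iota$ is exponentially stable.

Let $c(x)$ be the coefficient of $\lambda^{n-1}$ in $x$. If $c(x)=0$, then $\Lambda x\in Y$, and so $F(x,0)=(\Lambda x,0)$ and $F(0,x)=(0,\Lambda x)$. Both off-diagonal blocks of $F$ therefore factor through $c$. The system has the form

$$\dot x=F_1x+b_1c(y),\qquad\dot y=F_2y+b_2c(x),$$

which is a feedback loop with scalar wires.

Since $\iota(z,z)=2z$ and $\iota(-z,z)=2e^\Lambda z$, the flow carries $(z,z)$ to $(-z,z)$ in time one. Therefore

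$$W(z,z)>W(-z,z)\qquad\text{for all }z\ne0.\tag{4.3}$$

The Borsuk–Ulam theorem [14] says that a continuous map $S^{n-1}\to\mathbb R^k$ with $k<n$ identifies some pair of antipodal points. If $k_1<n$, it gives $z\neq0$ with $V_1(z)=V_1(-z)$, contradicting (4.3). If $k_2<n$, it gives $z\ne0$ with $V_2(z)=V_2(-z)$. Applying (4.3) to $z$ and to $-z$ then gives the contradiction

$$W(z,z)>W(-z,z)=W(-z,-z)>W(z,-z)=W(z,z).$$

Finally, for a sum, (4.3) gives both $W_1(z)>W_1(-z)$ and $W_1(-z)>W_1(z)$. ∎

So the additive calculus of Example 4.2 cannot produce a Lyapunov function for these networks from their components. No calculus that combines a bounded number of continuous storage functions per component can do so for all $n$.

## 5 Conclusion and Future Work

A replete calculus of assume-guarantee reasoning is determined by its refinements on each interface and its certificates for state-exposing machines. Any such data, forming a replete fibration, extend to all wirings. Among strict morphisms of tangencies, the hypothesis of [3] is exactly the necessary one.

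We have not classified fibrations that fail to be replete. Theorem 4.4 is an existence statement, and it leaves open how to find contracts of small dimension when they exist. It would also be interesting to specify, by their unwired data, calculi for the supermartingale certificates proposed in [3, §5].

## A Construction of the extension

Fix $\mathbb X=\mathbb M\mathbf{oore}(\mathcal T)$. We repeatedly use cancellation: if $g$ and $gf$ are cartesian, so is $f$.

A cell $\theta:\bar m\to m$ with sides $(a,b)$ is an *extension* if it is opcartesian for $(s,t)$. That is, every cell out of $\bar m$ with sides $(fa,gb)$ factors through $\theta$ by a unique cell with sides $(f,g)$.

In $\mathbb X$, the cell $\varepsilon_w$ is an extension, because both kinds of cell amount to the same apex and state maps. Likewise, every cell from an unwired arrow to $w$ factors uniquely through $\varepsilon_w$. So each cell $\xi:w\to w'$ induces a cell $\xi^\circ:w^\circ\to w'^\circ$.

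The next two lemmas do not use composition in $\mathbb D$. They need only that $P_0$ and $P_1$ are fibrations, that $s$ and $t$ preserve cartesian arrows, and that $P$ is replete. A loose arrow of $\mathbb D$ is *unwired* if its image is.

An *exposure* is a cartesian cell with unwired domain whose image in $\mathbb X$ is invertible on apexes and on state spaces. Equivalently, it is an isomorphism of unwired arrows followed by a cartesian cell over some $\varepsilon_w$.

Let $\mathbb D_k$ be the category of composable strings of $k\ge1$ loose arrows, of which the first may be a system. Given a string over $(w_1,\dots,w_k)$, let $\bar K$ be an iterated pullback of the apexes, with projections $p_i$. Form the unwired string consisting of copies of $U_{\bar K}$. If $w_1$ is a machine $(S,u,v)$, use $(S,up_1,\mathrm{id})$ as the first entry; this is a machine because $p_1\in\mathcal L$. The $p_i$ define a composable string of cells from this string to $(w_1,\dots,w_k)$. An *alignment* is a composable string of cartesian cells over these.

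**Lemma A.1.** *Every $m\in\mathbb D_k$ has an alignment $e:\bar m\to m$. Every map in $\mathbb D_k$ from an unwired string to $m$ factors uniquely through $e$.*

*Proof.* Choose a cartesian lift at each object of the string. By repleteness, there are cartesian cells with these sides.

Given a map from an unwired string, its image in $\mathbb X$ factors uniquely through $\bar K$, by the universal property of the pullback. Each cell of that factorization lifts uniquely. Adjacent lifts have the same common side, since both sides are factorizations through the same cartesian tight arrow. ∎

For unwired strings we choose identity alignments. The next lemma supplies all the coherence we need.

**Lemma A.2.** *Let $\Gamma,\Delta:\mathbb D_k\to\mathbb D'_1$ be functors, and suppose that $\Gamma$ sends alignments to extensions. Fix natural transformations $s\Gamma\to s\Delta$ and $t\Gamma\to t\Delta$. Then any natural transformation $\beta:\Gamma\to\Delta$ with these sides, defined on unwired strings, extends uniquely to one on $\mathbb D_k$ with these sides.*

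*If $\Delta$ also sends alignments to extensions, and $\beta$ and the given sides are invertible, then the extended transformation is invertible.*

*Proof.* For an alignment $e:\bar m\to m$, naturality forces

$$\beta_m\circ\Gamma(e)=\Delta(e)\circ\beta_{\bar m}.$$

Since $\Gamma(e)$ is an extension and the sides are natural, this has a unique solution with the prescribed sides.

By Lemma A.1, a map $m\to n$ induces a map $\bar m\to\bar n$. The two composites in its naturality square have the same sides, and they agree after precomposition with $\Gamma(e)$. So they are equal. For invertibility, extend $\beta^{-1}$ and use uniqueness. ∎

*Proof of Theorem 3.1(1).* Let $Q:\mathbb A\to\mathbb X^\circ$ be a replete fibration. Put $\mathbb D_0=\mathbb A_0$.

**Loose arrows and cells.** A loose arrow $x\nrightarrow y$ of $\mathbb D$ is a tuple $m=(w,\bar m,a,b)$. Here $w$ is a loose arrow of $\mathbb X$, $\bar m$ is a loose arrow of $\mathbb A$ over $w^\circ$, and

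$$a:s\bar m\to x,\qquad b:t\bar m\to y$$

are cartesian over the sides of $\varepsilon_w$. When $w$ is unwired, we require $a$ and $b$ to be identities.

A cell $m\to m'$ is a tuple $(\xi,\chi,f,g)$. Here $\xi:w\to w'$ is a cell of $\mathbb X$, $\chi:\bar m\to\bar m'$ lies over $\xi^\circ$, and the sides $f,g$ lie over the sides of $\xi$ and satisfy

$$fa=a'\,s\chi,\qquad gb=b'\,t\chi .$$

The map $P$ takes the first component. By construction $\mathbb D^\circ=\mathbb A$, and we take the units from $\mathbb A$.

**Cartesian cells.** A cell with $\chi,f,g$ cartesian is cartesian. Indeed, factorizations can be taken componentwise, and they satisfy the two equations because $f$ and $g$ are cartesian.

Such lifts exist with any prescribed cartesian sides $f,g$. Choose cartesian $a$ and $b$, taking identities if $w$ is unwired. Factor $fa$ through $a'$ and $gb$ through $b'$. The factors are cartesian, so repleteness of $Q$ gives a cartesian $\chi$ with these sides. Hence $P_1$ is a fibration, its cartesian cells are those just described, and $P$ is replete.

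**Exposures.** The cell $(\varepsilon_w,1,a,b):\bar m\to m$ is cartesian. It is also an extension. To see this, take a cell $(\xi_0,\chi,fa,gb)$ out of $\bar m$, and write $\xi_0=\xi\varepsilon_w$ for the unique $\xi$ with sides $Pf,Pg$. Then $(\xi,\chi,f,g)$ is the unique factorization. It follows that every exposure in $\mathbb D$ is an extension.

**Composition.** For each composable pair $(m,n)$ over $(w,w')$, choose an alignment $(e_1,e_2):(\tilde m,\tilde n)\to(m,n)$ over the chosen pullback. Choose each side to be an identity whenever it lies over one. Define

$$m\odot n=(w\odot w',\ \tilde m\odot\tilde n,\ se_1,\ te_2).$$

This is a loose arrow of $\mathbb D$. The composite $\tilde m\odot\tilde n$ lies over $(w\odot w')^\circ$, and the last two entries are identities if $w\odot w'$ is unwired.

By Lemma A.1, a pair of cells $(\chi_1,\chi_2)$ induces a pair $(\tilde\chi_1,\tilde\chi_2)$ between the alignments. Put

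$$\chi_1\odot\chi_2=(P\chi_1\odot P\chi_2,\ \tilde\chi_1\odot\tilde\chi_2,\ s\chi_1,\ t\chi_2).$$

This is a functor that lies over the composition of $\mathbb X$ and extends that of $\mathbb A$. If the $\chi_i$ are cartesian, so are the $\tilde\chi_i$, by cancellation. Hence $\odot$ preserves cartesian cells.

**Coherence.** Consider any bracketed composite of the cells of an alignment, possibly with units inserted. It is cartesian and has unwired domain. Its apex map compares two iterated pullbacks of the same diagram, so it is invertible, and its state map is an identity. It is therefore an exposure, and so an extension.

Lemma A.2 now extends the associator ($k=3$) and the unitors ($k=1$) of $\mathbb A$ to globular natural isomorphisms on $\mathbb D$. The pentagon ($k=4$) and triangle ($k=2$) identities hold on unwired strings, so they hold everywhere by uniqueness. Uniqueness with target $\mathbb X$ shows that $P$ preserves the associator and unitors. Thus $P$ is a replete fibration restricting to $Q$. ∎

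## B Proofs of Section 3

In the next three lemmas, $P:\mathbb D\to\mathbb X$ is an arbitrary replete fibration.

A *companion* of $b:\bar y\to y$ is a loose arrow $b_*:\bar y\nrightarrow y$ with cells $\eta_b:U_{\bar y}\to b_*$ and $\epsilon_b:b_*\to U_y$. Their sides are $(1,b)$ and $(b,1)$, and they satisfy $\epsilon_b\eta_b=U_b$ and, up to unitors, $\eta_b\odot\epsilon_b=1$. A *conjoint* $a^*$ is the mirror notion. In $\mathbb X$, an arrow $r\in\mathcal R$ has companion $(1,r)$, and an arrow $\ell\in\mathcal L$ has conjoint $(\ell,1)$.

**Lemma B.1.** *A cartesian arrow $b$ over $r\in\mathcal R$ has a companion whose cells $\eta_b,\epsilon_b$ are cartesian and lie over $\eta_r,\epsilon_r$. Likewise, a cartesian arrow over $\ell\in\mathcal L$ has such a conjoint.*

*Proof.* Let $\epsilon_b:b_*\to U_y$ be a cartesian lift of $\epsilon_r$ with sides $(b,1)$. The cell $U_b$ is cartesian over $\epsilon_r\eta_r$. So $U_b=\epsilon_b\eta_b$ for a cartesian $\eta_b$ over $\eta_r$. Since $b$ is cartesian, $\eta_b$ has sides $(1,b)$.

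Suppressing unitors, $\eta_b\odot\epsilon_b$ is an endomorphism of $b_*$ over the identity, and

$$\epsilon_b\circ(\eta_b\odot\epsilon_b)=(\epsilon_b\eta_b)\odot\epsilon_b=U_b\odot\epsilon_b=\epsilon_b .$$

As $\epsilon_b$ is cartesian, $\eta_b\odot\epsilon_b=1$. The argument for conjoints is the mirror image. ∎

**Lemma B.2.** *Let $\bar m$ lie over $w^\circ$, and let $a:s\bar m\to x$ and $b:t\bar m\to y$ be cartesian over the sides of $\varepsilon_w$. Then there is an exposure out of $\bar m$ over $\varepsilon_w$ with sides $(a,b)$. Moreover, every exposure is an extension.*

*Proof.* Consider the cell

$$\theta_0=\eta_a\odot1\odot\eta_b:\ \bar m\longrightarrow a^*\odot\bar m\odot b_* ,$$

omitting the left factor if $w$ is a machine. It is cartesian. It lies over $\varepsilon_w$, because pullbacks along identities are trivial.

It is an extension by the usual calculation with companions [16, Theorem 4.1]. A cell $\chi$ out of $\bar m$ with sides $(fa,gb)$ factors as $(U_f\epsilon_a)\odot\chi\odot(U_g\epsilon_b)$ after $\theta_0$, by the first companion identity. The second identity shows that this factorization is unique.

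Now let $\theta:\bar m\to m$ be any cartesian cell over $\varepsilon_w$, with sides $(a,b)$. Then $\theta=\zeta\theta_0$, where $\zeta=\epsilon_a\odot\theta\odot\epsilon_b$ is globular and cartesian. Since $P\zeta\circ\varepsilon_w=\varepsilon_w$, the cell $\zeta$ lies over the identity, so it is invertible. Hence $\theta$ is an extension. Every exposure differs from such a $\theta$ by an isomorphism. ∎

For each $m$ over $w$, choose an exposure $\theta_m:m^\circ\to m$ over $\varepsilon_w$, taking the identity if $m$ is unwired. A cell $\chi:m\to n$ induces a unique $\chi^\circ$ with $\chi\theta_m=\theta_n\chi^\circ$.

**Lemma B.3.** *A cell $\chi$ is cartesian if and only if its sides and $\chi^\circ$ are cartesian.*

*Proof.* Necessity follows from cancellation. For sufficiency, use repleteness to write $\chi=\kappa\nu$, where $\kappa$ is cartesian with the same sides as $\chi$ and $\nu:m\to m'$ is globular over the identity.

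Then $\nu^\circ$ is cartesian over the identity, so it is invertible. Thus $\theta_m$ and $\nu\theta_m=\theta_{m'}\nu^\circ$ are extensions with the same sides. Therefore $\nu$ is invertible. ∎

*Proof of Theorem 3.1(2).* Let $H^\circ:\mathbb D^\circ\to\mathbb D'^\circ$ be a 1-cell over $F$. We also write $F$ for $\mathbb M\mathbf{oore}(F)$, and note that $F\varepsilon_w=\varepsilon_{Fw}$.

Let $H$ agree with $H^\circ$ on the tight category. For $m$ over $w$, use Lemma B.2 to choose an exposure

$$\theta'_m:H^\circ m^\circ\to Hm$$

over $\varepsilon_{Fw}$, whose sides are the images of those of $\theta_m$. Take the identity if $m$ is unwired. For $\chi:m\to n$, let $H\chi$ be the unique cell whose sides are the images of those of $\chi$ and which satisfies

$$H\chi\circ\theta'_m=\theta'_n\circ H^\circ\chi^\circ .$$

By uniqueness, $H$ is a functor extending $H^\circ$. It lies over $F$, because $\varepsilon_{Fw}$ is an extension. It preserves cartesian cells by Lemma B.3. Hence it preserves exposures and, since $F$ preserves the relevant pullbacks, alignments.

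Any bracketed composite of an alignment is an exposure, as in Appendix A. So both functors $Hm\odot Hn$ and $H(m\odot n)$ send alignments to extensions. By Lemma A.2, the compositor of $H^\circ$ extends to a globular natural isomorphism between them. The unit comparison is that of $H^\circ$.

The associativity axiom ($k=3$) and the unit axioms ($k=1$) each equate two natural transformations out of a functor that sends alignments to extensions. They hold on unwired strings, so they hold everywhere. The same argument with target $\mathbb X'$ shows that the compositor lies over that of $F$. ∎

*Proof of Theorem 3.1(3) and of the monoidal statement.* A 2-cell between the restrictions of $H$ and $H'$ already has components at all objects. Since $H$ preserves exposures, Lemma A.2 with $k=1$ gives unique components at all loose arrows. By the uniqueness in that lemma, these lie over the given 2-cell of the base and are compatible with the compositors ($k=2$). Compatibility with units involves only unwired arrows. This proves (3).

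Statements (1)–(3) leave the data in the base unchanged. So they give a biequivalence for varying and for fixed $\mathcal T$.

Finally, restriction preserves finite products. Given a symmetric monoidal structure on $\mathbb D^\circ$, statement (2) extends its tensor $(\mathbb D\times\mathbb D)^\circ\to\mathbb D^\circ$ and its unit. Statement (3) extends its structural isomorphisms, and shows that their axioms continue to hold. The same two statements extend monoidal maps and monoidal transformations. ∎

*Proof of Corollary 3.2.* Fix cartesian arrows $\ell^*c\to c$ and $r^*d\to d$, and send a certificate to the domain of an exposure with these sides. This functor is essentially surjective by the first part of Lemma B.2. It is fully faithful because exposures are both cartesian and extensions. The argument for machines is the same.

Composition is as stated because the composite of an alignment is an exposure. The parallel product is as stated because the tensor, being a 1-cell, preserves exposures. ∎

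*Proof of Theorem 3.3.* Repleteness holds because the legs of a span can be composed with isomorphisms.

**Sufficiency.** This is the result of [3]. We give a direct proof for Definition 2.2, using the comparison functor

$$G=(p_{\mathbf E},q):\mathbf{PE}\to\mathbf E\times_{\mathbf B}\mathbf{PB}$$

as in [10]. Recall that if $Gb$ is $H$-cartesian, then $b$ is $HG$-cartesian if and only if it is $G$-cartesian. Apply this to the two projections. Under (F1):

- an arrow is $p_{\mathbf E}$-cartesian exactly when it is $G$-cartesian and its $q$-image is $p_{\mathbf B}$-cartesian;
- an arrow is $q$-cartesian exactly when it is $G$-cartesian and its $p_{\mathbf E}$-image is $\pi$-cartesian.

Lift a map of spans by taking $p_{\mathbf E}$-cartesian lifts of its three components. For a map of machines, use $\triangleright\hat\sigma$ as the left component, where $\hat\sigma$ is a cartesian lift of the state map; it is cartesian by (F2).

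The induced right leg is $G$-cartesian by cancellation, so it is $q$-cartesian. The $q$-image of the induced left leg is cartesian over an isomorphism, so it is invertible. We thus obtain a lens or machine, and a componentwise cartesian cell. Such a cell is cartesian, and $s,t,U$ preserve these cells.

Consider the apex map of a composite of two such cells. Cancellation against the second pullback projections, which are $q$-cartesian, shows that it is $G$-cartesian. The first projections are $q$-vertical, so its $q$-image is $p_{\mathbf B}$-cartesian. Hence it is $p_{\mathbf E}$-cartesian, and $\odot$ preserves cartesian cells.

**Necessity of (F1).** Suppose that $\mathbb L\mathbf{ens}(p)$ is a fibration. Then so is $p_{\mathbf E}$, and Lemma B.1 applies, with $\mathbf S$ empty.

If a tight arrow $b$ has a companion span $(\ell,r)$, let $h$ be the apex map of $\eta_b$. Its sides give $\ell h=1$ and $rh=b$, and the identity $\eta_b\odot\epsilon_b=1$ gives $h\ell=1$. So $b=r\ell^{-1}$ is $q$-cartesian. Similarly, an arrow with a conjoint is $q$-vertical. By Lemma B.1, we conclude:

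- a $p_{\mathbf E}$-cartesian arrow over a $\pi$-cartesian arrow is $q$-cartesian;
- a $p_{\mathbf E}$-cartesian arrow over a $\pi$-vertical arrow is $q$-vertical.

Let $b:\bar y\to y$ be of the first kind. It is cartesian for $\pi p_{\mathbf E}=p_{\mathbf B}q$, and we claim that $qb$ is $p_{\mathbf B}$-cartesian. Given $g:\psi\to qy$, choose a lift $\hat g:z\to y$ along $q$. Since $b$ is $q$-cartesian, factorizations of $g$ through $qb$ correspond bijectively to factorizations of $\hat g$ through $b$. There is exactly one of the latter over each factorization in $\mathbf B$, which proves the claim.

Every object $\varphi$ of $\mathbf{PB}$ equals $q(\triangleright\varphi)$, so the claim shows that $p_{\mathbf B}$ is a fibration. Every $p_{\mathbf E}$-cartesian arrow is a composite of arrows of the two kinds above, so its $q$-image is cartesian. This proves (F1).

**Necessity of (F2).** Suppose that $\mathbb M\mathbf{oore}(p)$ is a fibration, so that (F1) holds. Let $\hat\sigma:\varphi'\to\varphi$ be $p_{\mathbf B}$-cartesian over $\sigma$. Write $m_\varphi$ for the machine $(\varphi,\mathrm{id},\mathrm{id})$.

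Take a cartesian lift at $m_\varphi$ of the map of machines $(\sigma,T\sigma,T\sigma)$. It has the form

$$\kappa=(\tilde\sigma,\ gv,\ g):\ (\psi,u,v)\to m_\varphi,\qquad\text{with}\quad\triangleright\tilde\sigma\circ u=gv.$$

Here $g$ is $p_{\mathbf E}$-cartesian, and $u,v$ lie over identities.

The map $(\hat\sigma,\triangleright\hat\sigma,\triangleright\hat\sigma):m_{\varphi'}\to m_\varphi$ factors as $\kappa\circ(i,h,c)$, with $(i,h,c)$ over the identity. Thus

$$\tilde\sigma i=\hat\sigma,\qquad uh=\triangleright i,\qquad vh=c,\qquad gc=\triangleright\hat\sigma .$$

Write $\tilde\sigma=\hat\sigma j$ with $j$ over the identity. Since $\hat\sigma$ is cartesian, $ji=1$. Put $d=\triangleright j\circ u$, so that $dh=1$. We have $gcd=\triangleright\tilde\sigma\circ u=gv$, and so $cd=v$.

It follows that $uhd=\triangleright(ij)\circ u$ and $vhd=v$. Hence $(ij,hd,1)$ is an endomorphism of $(\psi,u,v)$ over the identity, and composing it with $\kappa$ gives $\kappa$. As $\kappa$ is cartesian, this endomorphism is the identity. So $j$ and $h$ are invertible, and $\tilde\sigma$ is cartesian.

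Finally, $qg\circ qv=\tilde\sigma\circ qu$, where $qu$ is invertible and $qg$ is cartesian. So $qv$ is cartesian over an identity, and therefore invertible. Since $v$ is $q$-cartesian, $v$ is invertible too. Hence $\triangleright\hat\sigma=gvh$ is $p_{\mathbf E}$-cartesian. ∎
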